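\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sa}{\mathrm{sa}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Transience and the rank condition]{Transience and the Lie algebra rank condition in von Neumann algebras of type ${\rm II}_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 {\it Mathematics Subject Classification.} 46L10, 46L54, 81Q93, 93B05, 93B28}
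\thanks{{\it Key words and phrases:} Bilinear control systems, Lie algebra rank condition, finite von Neumann algebras, semicircular elements, Dyson equation}

\begin{abstract}
For a bilinear control system affiliated with a finite von Neumann algebra, the Lie algebra rank condition is known to give approximate controllability when the drift has pure point spectrum. We show that the spectral hypothesis cannot be removed. Let $\M$ be of type ${\rm II}_1$ with separable predual. If the drift is integrable and the control terms generate an atomic subalgebra, then after a perturbation of the drift of arbitrarily small norm, the propagators tend weakly to zero as time grows, uniformly over all piecewise constant controls. Under a single generation hypothesis on $\M$, this yields bounded single-input systems which satisfy the rank condition but whose closed reachable set is locally compact and nowhere dense. Their drifts are norm dense in the self-adjoint part of $\M$. The hypothesis holds for the hyperfinite factor and, according to a recent preprint on the generator problem, for every such $\M$. For bounded systems whose control terms generate a finite-dimensional algebra, we prove that controllability is equivalent to the rank condition together with a recurrence condition. The main tool is a decay estimate for a time-dependent Hamiltonian, bounded in $L^1$, which is perturbed by a fixed free semicircular element.
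\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The rank condition in finite von Neumann algebras}
A closed quantum system under external control is commonly described by a Hamiltonian
\begin{gather*}
 V_0+\sum_{j=1}^N y_j(t)V_j ,
\end{gather*}
where the real functions $y_j$ may be chosen freely and the drift $V_0$ is always present. In finite dimensions, a theorem of Jurdjevic and Sussmann \cite{js} decides when every unitary can be implemented: this happens exactly when $iV_0,\dots,iV_N$ generate the Lie algebra $\mathfrak u(n)$. This is the Lie algebra rank condition (LARC). Its sufficiency has two ingredients. The rank condition shows that the evolutions generate $U(n)$ as a group. Compactness then shows that backward evolution is approximated by forward evolution, so that the semigroup of available operations is just as large.

Giannakis and Hoefer \cite{gh} proposed to study this question for Hamiltonians affiliated with a finite von Neumann algebra $\M$. By the work of Ando and Matsuzawa \cite{am}, the first ingredient survives there, even for unbounded operators. For the second, they follow Keyl \cite{keyl} in assuming that $V_0$ has pure point spectrum. Under that assumption the LARC implies that the reachable unitaries are strongly dense in $U(\M)$. For other drifts they propose an approximation by operators with pure point spectrum. This leaves open whether the spectral assumption is needed.

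The gap between the semigroup and the group is listed as Problem 2 in \cite[Section 2]{keyl}. It is illustrated there by translations with no controls at all, a system which is far from satisfying the rank condition. One might hope that the gap closes when the rank condition holds and $\M$ is finite, since $U(\M)$, like a compact group, then has a complete bi-invariant metric.

We show that it does not. Call a system \emph{transient} if, for all vectors $\xi,\eta$,
\begin{gather*}
 \lim_{T\to\infty}\ \sup_{y}\ |\langle u_y(T)\xi,\eta\rangle|=0,
\end{gather*}
where $u_y(T)$ is the propagator and $y$ ranges over all piecewise constant controls, of any amplitude. Let $\M$ be of type ${\rm II}_1$ with separable predual. Our main result, Theorem \ref{thm:transient}, says that a system with integrable drift, whose control terms generate an atomic algebra, becomes transient after a perturbation of the drift of arbitrarily small norm. This covers a single control term with pure point spectrum. If the amplitude of the controls is bounded, the same conclusion holds for arbitrary integrable control terms.

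The perturbation commutes with the atomic control algebra, and this lets us preserve the rank condition. Suppose that $\M\cong M_3(\cl N)$ with $\cl N$ singly generated; by the preprint \cite{oai}, this is no restriction. We show in Theorem \ref{thm:failure} that arbitrarily close in norm to any integrable Hamiltonian there is a drift which, together with one control term having three eigenvalues, satisfies the LARC and is transient. The closed reachable set of this system is locally compact and nowhere dense, and the system is not approximately controllable from any initial state, even within the orbit of $U(\M)$. The classical obstruction of Ball, Marsden and Slemrod \cite{bms} concerns exact reachability and is compatible with approximate controllability (see \cite{cmsb}). Here the smallness persists after taking the closure.

We also identify what has to be added to the rank condition, in the case of bounded systems in $\M$ whose control terms generate a finite-dimensional algebra. Such a system is controllable if and only if it satisfies the LARC and can return arbitrarily close to the identity after time at least one (Theorem \ref{thm:criterion}).

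\subsection{Free probability and time-dependent Hamiltonians}
Our source of decay is a semicircular element $s$ which is free from the other Hamiltonians, with amalgamation over a subalgebra. For a time-independent $h$ and scalar freeness, Biane \cite{biane} proved that the distribution of $h+\sigma s$ has a H\"older continuous density, so that $\tau(e^{iT(h+\sigma s)})\to0$. A controller, however, may vary $h$ in time, and may try to undo the earlier evolution as in a spin echo. Theorem \ref{thm:decay} shows that this is impossible if $\|h(t)\|_1$ stays bounded: the trace of the propagator decays like a power of $T$, uniformly in $h(\cdot)$.

To prove it we pass to the Floquet operator of Howland and Yajima \cite{howland,yajima}, whose resolvent satisfies an operator-valued Dyson equation (see \cite{hrs}). The regularity theory of this equation in \cite{aek1,aek2} assumes that the covariance map is flat, that is, comparable to a trace. Our covariance is the identity map of an infinite-dimensional algebra, so that theory does not apply. We borrow from it the idea of bounding a positive map in $L^2$ by means of the imaginary part of the equation. In place of flatness we use an inequality based on the polar decomposition of the derivative of the solution (Lemma \ref{lem:key}).

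The element $s$ lies outside $\M$. Popa's free independence theorem \cite{popa95,popa14} provides approximate copies of it inside $\M$, each of which imitates $s$ for a finite time only. The required perturbation is an infinite sum of such copies, and the uniformity in Theorem \ref{thm:decay} allows each one to take over before its predecessor fails.

\subsection{Contents}
Section \ref{sec:prelim} fixes notation and records some elementary facts about reachable sets. The decay estimate is proved in Section \ref{sec:decay}, and transient systems are constructed in Section \ref{sec:transient}. Section \ref{sec:larc} contains the results on the rank condition. Section \ref{sec:examples} gives an explicit example and discusses the hypotheses.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tracial algebras and affiliated operators}
A \emph{tracial algebra} is a von Neumann algebra $\M$ with a faithful normal tracial state $\tau$. An \emph{extension} of $\M$ is a tracial algebra containing it unitally, with the same trace on $\M$. We write $E_{\cl D}$ for the trace-preserving conditional expectation onto a subalgebra $\cl D$, and $\cl Z$ for the center of $\M$. The subscript $\sa$ denotes self-adjoint elements. On bounded sets the strong topology is given by either of the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|x\|_2^2\le\|x\|\|x\|_1$. An atomic tracial algebra is a direct product of matrix algebras, so its unitary group is strongly compact.

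Let $L^0(\M)$ be the $*$-algebra of affiliated operators, and $\mathfrak u(\M)$ its skew-adjoint part. We use the following facts from \cite{am}. Convergence in measure coincides with strong resolvent convergence, and makes $L^0(\M)$ a complete topological $*$-algebra in which $\M$ is dense. The map $a\mapsto e^{ia}$ is continuous from $L^0(\M)_{\sa}$ to $U(\M)$, and the Trotter product formula holds for any two self-adjoint elements. Finally, the generators of the one-parameter subgroups of a strongly closed subgroup of $U(\M)$ form a closed real Lie subalgebra of $\mathfrak u(\M)$ \cite[Theorem 4.6]{am}.

We call an operator \emph{integrable} if it belongs to $L^1(\M)$. For $a,b\in L^1(\M)_{\sa}$,
\begin{gather}\label{eq:duhamel}
 \|e^{ita}-e^{itb}\|_1\le |t|\,\|a-b\|_1 .
\end{gather}
This follows from Duhamel's formula when $a$ and $b$ are bounded, and by spectral truncation in general.

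\subsection{Control systems}
For $\cl H\subseteq L^0(\M)_{\sa}$ and $T\ge0$, set
\begin{gather*}
 \cl P_T(\cl H)=\{e^{it_rh_r}\cdots e^{it_1h_1}:\ r\ge1,\ h_l\in\cl H,\ t_l\ge0,\ t_1+\dots+t_r=T\}.
\end{gather*}
A \emph{system} is a tuple $(V_0;V_1,\dots,V_N)$ in $L^0(\M)_{\sa}$. We put $V(y)=V_0+\sum_jy_jV_j$ and
\begin{gather*}
 \cl R_T=\cl P_T(\{V(y):y\in\bb R^N\}).
\end{gather*}
As in \cite{gh}, the \emph{strongly reachable set} $\cl R$ is the strong closure of $\bigcup_T\cl R_T$, and the system is \emph{strongly $\M$-controllable} if $\cl R=U(\M)$. Let $\cl G$ be the closed group generated by $\cl R$. The system satisfies the \emph{LARC} if the real Lie algebra generated by $iV_0,\dots,iV_N$ is dense in $\mathfrak u(\M)$. By the facts quoted above, the LARC implies $\cl G=U(\M)$.

\begin{definition}
A set $\cl H\subseteq L^0(\M)_{\sa}$ is \emph{transient} if, for every $x\in\M$,
\begin{gather*}
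 \lim_{T\to\infty}\sup\{|\tau(xu)|:u\in\cl P_T(\cl H)\}=0 .
\end{gather*}
A system is \emph{transient} if $\{V(y):y\in\bb R^N\}$ is. It is \emph{recurrent} if $1$ belongs to the strong closure of $\bigcup_{T\ge1}\cl R_T$.
\end{definition}

By approximation, the limit then holds uniformly for $x$ in any compact subset of $L^1(\M)$. In particular it holds for the matrix coefficients of every normal representation, as in the introduction.

We write $\cl B=W^*(V_1,\dots,V_N)$ for the \emph{control algebra}. Let $K\subseteq U(\cl B)$ be the closed group generated by the $e^{itV_j}$ with $t\in\bb R$ and $1\le j\le N$, and let $\cl O=\{b^*V_0b:b\in K\}$.

\begin{lemma}\label{lem:interaction}
For every $T\geq 0$ we have $\cl R_T\subseteq\overline{K\cl P_T(\cl O)}\subseteq\cl R$. If $\cl B$ is atomic and $V_0$ is integrable, then $K$ is compact and $\cl O$ is compact in $L^1(\M)$.
\end{lemma}
\begin{proof}
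The set $K\cl P_T(\cl O)$ consists of all products of elements of $K$ and unitaries $e^{itV_0}$, $t\ge0$, in which the times add up to $T$. The first inclusion therefore follows from the Trotter formula. Since $e^{iV(ny)/n}\to e^{i\sum_j y_jV_j}$ and $\cl R$ is a closed semigroup, we have $K\subseteq\cl R$, which gives the second. The last assertion holds because $U(\cl B)$ is compact and $b\mapsto b^*V_0b$ is continuous into $L^1(\M)$.
\end{proof}

Let $w_n$ and $w$ be self-adjoint elements of extensions of $\M$. We say that $w_n\to w$ \emph{in distribution over $\M$} if $\sup_n\|w_n\|<\infty$ and
\begin{gather*}
 \tau(x_0w_nx_1\cdots w_nx_r)\to\tau(x_0wx_1\cdots wx_r),\qquad r\ge1,\quad x_0,\dots,x_r\in\M .
\end{gather*}

\begin{lemma}\label{lem:finite_time}
Let $\cl H\subseteq L^1(\M)_{\sa}$ be compact and let $T>0$.
\begin{itemize}
\item[(i)] The set $\bigcup_{t\le T}\cl P_t(\cl H)$ is relatively compact in $U(\M)$.
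\item[(ii)] For $x\in\M$, put $\Phi(w,t)=\sup\{|\tau(xu)|:u\in\cl P_t(\cl H+w)\}$. If $w_n\to w$ in distribution over $\M$, then $\Phi(w_n,t)\to\Phi(w,t)$ uniformly for $0\le t\le T$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $\delta>0$, choose a finite set $\cl H_0\subseteq\M_{\sa}$ and assign to each element of $\cl H$ an element of $\cl H_0$ within $\delta$ in $\|\cdot\|_1$. By \eqref{eq:duhamel}, this substitution changes a product in $\cl P_t(\cl H+w)$ by at most $T\delta$ in $\|\cdot\|_1$, whatever $w$ is. Now expand the exponentials in the new product. The part of degree $r$ is $(it)^r/r!$ times a convex combination of words of length $r$ in $\cl H_0+w$, with coefficients which do not depend on $w$. For $\|w\|$ bounded, the tail of this series is uniformly small, and the remaining terms involve finitely many words with bounded coefficients. This proves (ii). With $w=0$ it proves that the set in (i) is totally bounded, and $U(\M)$ is complete.
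\end{proof}

\subsection{Semicircular elements}
Let $\cl D\subseteq\cl Q$ be tracial algebras. A self-adjoint element $s$ of an extension of $\cl Q$ is \emph{$\cl D$-semicircular over $\cl Q$} if it has the standard semicircle distribution and
\begin{gather*}
 W^*(\cl Q,s)=\cl Q*_{\cl D}\big(\cl D\,\bar\otimes\,W^*(s)\big).
\end{gather*}
Thus $\|s\|=2$, $\|s\|_2=1$, and $s$ commutes with $\cl D$. Equivalently, $s$ is a $\cl Q$-valued semicircular element with covariance $E_{\cl D}$ (see \cite{shl,speicher}). This means that for $r\ge1$ and $x_0,\dots,x_r\in\cl Q$,
\begin{gather}\label{eq:wick}
 E_{\cl Q}(x_0sx_1\cdots sx_r)=\sum_{j=2}^r x_0\,E_{\cl D}(x_1s\cdots sx_{j-1})\,E_{\cl Q}(x_js\cdots sx_r).
\end{gather}
This identity passes to ultrapowers and to matrix amplifications. By normality it also holds after tensoring with the bounded operators on a Hilbert space.

\section{Decay under a free perturbation}\label{sec:decay}

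Throughout this section $\cl D\subseteq\cl Q$ are tracial algebras, $s$ is $\cl D$-semicircular over $\cl Q$, and $C$ denotes an absolute constant which may change from line to line.

\begin{theorem}\label{thm:decay}
Let $\cl H\subseteq L^1(\cl Q)_{\sa}$ satisfy $\|h\|_1\le\ell$ for all $h\in\cl H$. Then for all $\sigma,T>0$ and $u\in\cl P_T(\cl H+\sigma s)$,
\begin{gather*}
 \|E_{\cl Q}(u)\|_1\le C\Big(1+\frac{\ell}{\sigma}\Big)(\sigma T)^{-2/33}.
\end{gather*}
\end{theorem}

We first work on the unit time interval. Fix $\sigma,L\ge1$ and a $1$-periodic step function $h:\bb R\to\cl Q_{\sa}$ with
\begin{gather}\label{eq:speed}
 \int_0^1\|h(t)\|_1\,dt\le L\sigma .
\end{gather}
Let $u(t,r)$ be the propagator, so that $\partial_tu(t,r)=i(h(t)+\sigma s)u(t,r)$ and $u(r,r)=1$. Put $u=u(1,0)$. We will show that
\begin{gather}\label{eq:normalized}
 |\tau(u)|\le CL\sigma^{-2/33}.
\end{gather}

\subsection{The Floquet resolvent}
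Let $\mathbf D\subseteq\mathbf Q\subseteq\mathbf S$ be the tensor products of $B(L^2(\bb R/\bb Z))$ with $\cl D$, $\cl Q$ and $W^*(\cl Q,s)$. They carry the semifinite trace $\Tr$ obtained from the usual trace and $\tau$, and the norms $\|\cdot\|_p$ of their elements refer to this trace. We abbreviate $E=E_{\mathbf D}$. The operator
\begin{gather*}
 X=-i\frac{d}{dt}-h(\cdot),
\end{gather*}
with periodic boundary conditions, is self-adjoint and affiliated with $\mathbf Q$. For $\im z>0$ define
\begin{gather*}
 \Gamma=(X-\sigma s-z)^{-1},\qquad R=E_{\mathbf Q}(\Gamma),\qquad G=E(\Gamma),\qquad k=\frac{dG}{dz}=E(\Gamma^2).
\end{gather*}
Unless stated otherwise we take $z=\lambda+i$ with $|\lambda|\le\pi$. Then
\begin{gather*}
 \rho:=\im G=E(\Gamma^*\Gamma)=E(\Gamma\Gamma^*)\ge0 .
\end{gather*}
For real $m\ge1$, let $P_m\in\mathbf D$ be the projection onto the Fourier modes $e^{2\pi int}$ with $|n|\le m$. Note that $\Tr P_m\le3m$.

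\begin{lemma}\label{lem:kernel}
We have $\|\Gamma\|_2\le2$, and
\begin{gather}
 \|P_m^\perp\Gamma\|_2^2=\|\Gamma P_m^\perp\|_2^2\le 32L\sigma/m,\label{eq:tail}\\
 \Tr k=-\sum_{n\ge1}ne^{inz}\tau(u^n).\label{eq:trace}
\end{gather}
\end{lemma}
\begin{proof}
The periodic solution of $(X-\sigma s-z)f=g$ is $f(t)=i\int_{-\infty}^te^{iz(t-r)}u(t,r)g(r)\,dr$. Hence $\Gamma$ has an integral kernel, periodic in each variable, which for $r<t<r+1$ equals
\begin{gather*}
 \Gamma(t,r)=i\sum_{j\ge0}e^{iz(t-r+j)}u(t,r-j)=ie^{iz(t-r)}u(t,r)\big(1-e^{iz}u(r,r-1)\big)^{-1}.
\end{gather*}
Since $|e^{iz}|=e^{-1}$, we get $\|\Gamma(t,r)\|\le2$, and so $\|\Gamma\|_2\le2$. Multiplying the two series gives
\begin{gather*}
 \Gamma(t,r)\Gamma(r,t)=-\sum_{n\ge1}ne^{inz}u(t,t-n).
\end{gather*}
As $u(t,t-n)$ is unitarily conjugate to $u^n$ and $\Tr k=\Tr\Gamma^2$, integration over $t$ and $r$ yields \eqref{eq:trace}.

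For fixed $r$, the function $t\mapsto\Gamma(t,r)$ on the circle has one jump, of norm at most $4$. Elsewhere $\|\partial_t\Gamma(t,r)\|_1\le2(|z|+\|h(t)\|_1+\sigma)$. By \eqref{eq:speed} and $|z|\le4$, its total variation in $\|\cdot\|_1$ is at most $16L\sigma$. Let $e_n$ be the projection onto the $n$th Fourier mode. For $\theta>0$, Parseval's identity and the inequality $\|x\|_2^2\le\|x\|\|x\|_1$ give
\begin{gather*}
 \sum_{n\in\bb Z}|e^{2\pi in\theta}-1|^2\|e_n\Gamma\|_2^2=\int_0^1\!\!\int_0^1\|\Gamma(t+\theta,r)-\Gamma(t,r)\|_2^2\,dt\,dr\le64L\sigma\theta .
\end{gather*}
When $|n|>m$, the average of $|e^{2\pi in\theta}-1|^2$ over $0\le\theta\le1/m$ is at least $1$. Averaging therefore proves the bound in \eqref{eq:tail}. The equality there holds because $\Gamma$ is normal.
\end{proof}

\subsection{The Dyson equation}
The first assertion below is the usual subordination formula for a semicircular element. We include the proof because $X$ is unbounded.

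\begin{lemma}\label{lem:dyson}
For $\im z>0$ we have $R=(X-z-\sigma^2G)^{-1}$. For $\im z=1$ and $q=1+\sigma^2\rho$,
\begin{gather}
 k=E(R^2)+\sigma^2E(RkR),\label{eq:derivative}\\
 \rho=E(RqR^*)=E(R^*qR).\label{eq:ward}
\end{gather}
\end{lemma}
\begin{proof}
Let $R_0=(X-z)^{-1}\in\mathbf Q$. For $\im z>2\sigma$ the series $\Gamma=\sum_{r\geq 0}R_0(\sigma sR_0)^r$ converges in norm, and \eqref{eq:wick} gives $R=R_0+\sigma^2R_0GR$. By analytic continuation this holds whenever $\im z>0$. Thus $(X-\Omega)R=1$, where $\Omega=z+\sigma^2G$. Since $\im\Omega\ge\im z>0$, the operator $X-\Omega$ is invertible, and $R$ is its inverse. Differentiating in $z$ gives $R'=R(1+\sigma^2k)R$. The resolvent identity gives $\im R=R(\im\Omega)R^*=R^*(\im\Omega)R$. Now apply $E$.
\end{proof}

Define a positive map on $\mathbf D$ by
\begin{gather*}
 \Psi(a)=\frac{\sigma^2}{2}E(RaR^*+R^*aR).
\end{gather*}

\begin{lemma}\label{lem:contraction}
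The map $\Psi$ is a contraction on $L^2(\mathbf D)$. For positive $a\in\mathbf D$ of finite trace,
\begin{gather}\label{eq:sandwich}
 \sigma\|a^{1/2}Ra^{1/2}\|_2\le\|a\|_2 .
\end{gather}
Moreover,
\begin{gather}\label{eq:bounds}
 \sigma|k|^2\le\rho\le\sigma^{-1},\qquad\|k\|\le\sigma^{-1},\qquad\|k\|_2\le2\sigma^{-1/2}.
\end{gather}
\end{lemma}
\begin{proof}
The map $\Psi$ is bounded and self-adjoint on $L^2(\mathbf D)$. By \eqref{eq:ward}, $\Psi(q)=\sigma^2\rho\le q$. Let $a\in\mathbf D$ be positive with finite trace. Since $q\ge1$, we have $0\le\Psi^n(a)\le\|a\|q$ for all $n$. Hence
\begin{gather*}
 \langle\Psi^{2n}(a),a\rangle\le\|a\|\,\|q\|\Tr a
\end{gather*}
is bounded in $n$, and the spectral measure of $\Psi$ at the vector $a$ is supported in $[-1,1]$. Such vectors span a dense subspace, so $\Psi$ is a contraction. Inequality \eqref{eq:sandwich} follows, because the square of its left side is $\langle\Psi(a),a\rangle$.

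For $c>0$ let $p=1_{(c,\infty)}(\rho)$. This projection has finite trace, since $\Tr\rho=\|\Gamma\|_2^2\le4$. As $p\rho p=\im E(pRp)$, we obtain
\begin{gather*}
 c^2\Tr p\le\|p\rho p\|_2^2\le\|pRp\|_2^2\le\sigma^{-2}\Tr p .
\end{gather*}
Thus $\rho\le\sigma^{-1}$. The Cauchy--Schwarz inequality for $E$ gives
\begin{gather*}
 k^*k\le\|E(\Gamma\Gamma^*)\|\,E(\Gamma^*\Gamma)\le\sigma^{-1}\rho,
\end{gather*}
and the remaining bounds follow.
\end{proof}

The next inequality is the main step. It says that the operator $1-\sigma^2E(R\,\cdot\,R)$ appearing in \eqref{eq:derivative} cannot nearly annihilate $k$ unless $k$ is small.

\begin{lemma}\label{lem:key}
We have $\sigma^4\Tr|k|^6\le2|\Tr(k^*R^2)|$.
\end{lemma}
\begin{proof}
Note that $k\in L^1(\mathbf D)$, since $\Gamma\in L^2(\mathbf S)$. Let $k=v|k|$ be the polar decomposition, and put
\begin{gather*}
 a=|k|^{1/2}R\,|k|^{1/2},\qquad b=|k|^{1/2}v^*R^*v\,|k|^{1/2}.
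\end{gather*}
Then $\Tr(b^*a)=\Tr(k^*RkR)$. Applying \eqref{eq:sandwich} to $|k|$ and to $|k^*|=v|k|v^*$, we get $\sigma\|a\|_2\le\|k\|_2$ and $\sigma\|b\|_2\le\|k\|_2$. Together with \eqref{eq:derivative}, this gives
\begin{gather}\label{eq:gap}
 \frac{\sigma^2}{2}\|a-b\|_2^2\le\|k\|_2^2-\sigma^2\re\Tr(k^*RkR)=\re\Tr(k^*R^2).
\end{gather}
On the other hand, $E(a)$ and $E(b)$ have imaginary parts of opposite signs. By \eqref{eq:bounds},
\begin{gather*}
 \im E(a-b)=|k|^{1/2}(\rho+v^*\rho v)|k|^{1/2}\ge|k|^{1/2}\rho\,|k|^{1/2}\ge\sigma|k|^3 .
\end{gather*}
Hence $\|a-b\|_2^2\ge\sigma^2\Tr|k|^6$. Inserting this in \eqref{eq:gap} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decay}}
For a projection $p\in\mathbf D$, the factorization $k^*=|k|^{1/2}v^*|k^*|^{1/2}$ yields
\begin{gather*}
 |\Tr(k^*RpR)|\le\big\||k^*|^{1/2}Rp\big\|_2\,\big\|pR|k|^{1/2}\big\|_2 .
\end{gather*}
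Take first $p=P_m$. Both $E(RpR^*)$ and $E(R^*pR)$ are dominated by $2\sigma^{-2}\Psi(p)$. So by Lemma \ref{lem:contraction}, the square of each factor on the right is at most $2\sigma^{-2}\|k\|_2\|P_m\|_2$. Take next $p=P_m^\perp$. The bound \eqref{eq:tail} passes from $\Gamma$ to $R=E_{\mathbf Q}(\Gamma)$, so the square of each factor is at most $32\|k\|L\sigma/m$. Adding the two estimates and using \eqref{eq:bounds},
\begin{gather*}
 |\Tr(k^*R^2)|\le C\big(m^{1/2}\sigma^{-5/2}+L/m\big).
\end{gather*}
We choose $m=\sigma^{5/3}$ and obtain from Lemma \ref{lem:key} that $\|k\|_6^6\le CL\sigma^{-17/3}$.

Now let $m\ge1$ be arbitrary again. Since $\Tr(P_m^\perp k)=\Tr(P_m^\perp\Gamma\,\Gamma P_m^\perp)$, H\"older's inequality and \eqref{eq:tail} give
\begin{gather*}
 |\Tr k|\le(3m)^{5/6}\|k\|_6+32L\sigma/m\le CL\big(m^{5/6}\sigma^{-17/18}+\sigma/m\big).
\end{gather*}
With $m=\sigma^{35/33}$ we conclude that $|\Tr k|\le CL\sigma^{-2/33}$ for all $|\lambda|\le\pi$. By \eqref{eq:trace}, the number $-e^{-1}\tau(u)$ is the first Fourier coefficient of $\lambda\mapsto\Tr k$. This proves \eqref{eq:normalized}.

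Finally, let $u$ be as in the statement of the theorem. We may assume $\sigma T\ge1$, since otherwise the estimate is trivial. By \eqref{eq:duhamel} and truncation, we may also assume that $\cl H\subseteq\cl Q$. After rescaling time, $u$ is the propagator over $[0,1]$ of $h(t)+\sigma Ts$, where $\int_0^1\|h(t)\|_1dt\le\ell T$. As $\cl Q$ is finite, there is $c\in\cl Q_{\sa}$ with $\|c\|\le\pi$ and $\tau(e^{ic}u)=\|E_{\cl Q}(u)\|_1$. Add $c/\delta$ to $h$ on the interval $[1-\delta,1]$. The new step function satisfies \eqref{eq:speed} with $\sigma T$ in place of $\sigma$ and $L=\pi+\ell/\sigma$. The new propagator converges in norm to $e^{ic}u$ as $\delta\to0$. The theorem therefore follows from \eqref{eq:normalized}. \qed

\section{Transient systems}\label{sec:transient}

In this section and the next, $\M$ is a tracial algebra of type ${\rm II}_1$ with separable predual. It need not be a factor.

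\subsection{Perturbations inside the algebra}
We first show that part of a free semicircular element can be replaced by an element of $\M$.

\begin{lemma}\label{lem:split}
Let $\cl B\subseteq\M$ be an atomic von Neumann subalgebra. Put $\cl C=\cl B'\cap\M$ and $\cl D=\cl C'\cap\M$, and let $s$ be $\cl D$-semicircular over $\M$. There are $a_n\in\cl C_{\sa}$ with $\|a_n\|\le2$ such that
\begin{gather*}
 \tfrac{\sqrt3}{2}a_n+\tfrac12s\longrightarrow s\qquad\text{in distribution over }\M .
\end{gather*}
\end{lemma}
\begin{proof}
Write $\cl B=\bigoplus_jM_{n_j}(\bb C)$. Then $\cl C=\bigoplus_j\cl C_j$, where each $\cl C_j$ is isomorphic to a corner of $\M$, and $\cl D=\bigoplus_jM_{n_j}(\bb C)\otimes Z(\cl C_j)$. Thus $\cl C$ is of type ${\rm II}_1$ and $\cl D$ is of type ${\rm I}$. Embed $\M$ in the ${\rm II}_1$ factor $\M*L(\bb Z)$. Since $\cl C$ is diffuse, its relative commutant in this factor lies in $\M$ (see \cite[Theorem 1.1]{ipp}), and so equals $\cl D$.

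Let $\omega$ be a free ultrafilter. Because no corner of $\cl C$ embeds into its relative commutant $\cl D$, Popa's theorem \cite[Theorem 0.1(a) and the discussion following it]{popa14} applies. It gives a diffuse abelian algebra $\cl A\subseteq\cl C^\omega$ such that $E_{\cl D^\omega}$ annihilates all alternating words in $\cl A\ominus\bb C1$ and $\M\ominus\cl D$. Choose $a\in\cl A$ with the standard semicircle distribution, and represent it by a sequence $a_n\in\cl C_{\sa}$ with $\|a_n\|\le2$. Then $a$ is $\cl D$-semicircular over $\M$, and $E_{\cl D^\omega}$ maps $W^*(\M,a)$ into $\cl D$.

Inside $W^*(\M,s)^\omega$, identity \eqref{eq:wick} holds for the inclusion $\cl D^\omega\subseteq\M^\omega$. Restricting it, we see that $s$ is $\cl D$-semicircular over $W^*(\M,a)$. Consequently
\begin{gather*}
 W^*(\M,a,s)=\M*_{\cl D}\big(\cl D\,\bar\otimes\,(W^*(a)*W^*(s))\big).
\end{gather*}
The element $\frac{\sqrt3}{2}a+\frac12s$ of $W^*(a)*W^*(s)$ is a standard semicircular, so it has the same distribution over $\M$ as $s$. This proves the convergence along $\omega$. By separability it holds along a subsequence.
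\end{proof}

\begin{proposition}\label{prop:perturb}
Let $\cl B\subseteq\M$ be an atomic von Neumann subalgebra, let $\cl H_1\subseteq\cl H_2\subseteq\cdots$ be compact subsets of $L^1(\M)_{\sa}$, and let $\epsilon>0$. There is a self-adjoint $W\in\cl B'\cap\M$ with $\|W\|<\epsilon$ such that $\cl H_j+W$ is transient for every $j$.
\end{proposition}
\begin{proof}
Let $\cl C$, $\cl D$ and $s$ be as in Lemma \ref{lem:split}. Fix a $\|\cdot\|_1$-dense sequence $(x_l)$ in the unit ball of $\M$. For self-adjoint $w\in W^*(\M,s)$, set
\begin{gather*}
 \Phi_j(w,T)=\sup\{|\tau(x_lu)|:\ l\le j,\ u\in\cl P_T(\cl H_j+w)\}.
\end{gather*}
Let $\sigma_n=2^{-n-2}\epsilon$. By Theorem \ref{thm:decay} we can choose times $T_1<T_2<\cdots$ tending to infinity such that
\begin{gather}\label{eq:late}
 \Phi_n(w+\sigma_ns,T)\le2^{-n}\qquad\text{for all }T\ge T_n\text{ and all }w\in\M_{\sa}\text{ with }\|w\|\le\epsilon .
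\end{gather}
These times are fixed before any element of $\M$ is chosen.

We define $W_n\in\cl C_{\sa}$ recursively, starting from $W_1=0$. Given $W_n$, put $W_{n+1}=W_n+\frac{\sqrt3}{2}\sigma_na$, where $a$ is a term of the sequence in Lemma \ref{lem:split}. Then
\begin{gather*}
 W_{n+1}+\sigma_{n+1}s=W_n+\sigma_n\big(\tfrac{\sqrt3}{2}a+\tfrac12s\big).
\end{gather*}
By Lemma \ref{lem:finite_time}(ii), we may take $a$ so far along the sequence that
\begin{gather}\label{eq:early}
 |\Phi_j(W_{n+1}+\sigma_{n+1}s,T)-\Phi_j(W_n+\sigma_ns,T)|\le2^{-n}\qquad\text{for }j\le n,\ T\le T_{n+1}.
\end{gather}

We have $\|W_n\|\le\epsilon/2$ for all $n$, and $W_n+\sigma_ns$ converges in norm to some $W\in\cl C_{\sa}$ with $\|W\|\le\epsilon/2$. Suppose $j\le n$ and $T_n\le T\le T_{n+1}$. We use \eqref{eq:late} at stage $n$, and \eqref{eq:early} at every stage $m\ge n$, to obtain
\begin{gather*}
 \Phi_j(W,T)\le\Phi_n(W,T)\le2^{-n}+\sum_{m\ge n}2^{-m}=3\cdot2^{-n}.
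\end{gather*}
Hence $\Phi_j(W,T)\to0$ as $T\to\infty$, for every $j$. Since the sets $\cl H_j$ increase and $(x_l)$ is dense, each $\cl H_j+W$ is transient.
\end{proof}

\begin{theorem}\label{thm:transient}
Let $\M$ be of type ${\rm II}_1$ with separable predual. Let $(V_0;V_1,\dots,V_N)$ be a system with $V_0$ integrable, and let $\epsilon>0$.
\begin{itemize}
\item[(i)] If the control algebra $\cl B$ is atomic, there is a self-adjoint $W\in\cl B'\cap\M$ with $\|W\|<\epsilon$ such that $(V_0+W;V_1,\dots,V_N)$ is transient.
\item[(ii)] If $V_1,\dots,V_N$ are integrable, with no assumption on $\cl B$, there is $W\in\M_{\sa}$ with $\|W\|<\epsilon$ such that $\{V(y)+W:|y|\le A\}$ is transient for every $A>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), apply Proposition \ref{prop:perturb} with $\cl H_j=\cl O$, which is compact by Lemma \ref{lem:interaction}. Since $W$ commutes with $K$, the orbit of the new drift is $\cl O+W$. By the same lemma, the propagators of the new system at time $T$ lie in the closure of $K\cl P_T(\cl O+W)$. For $x\in\M$ the set $xK$ is compact in $L^1(\M)$, so the system is transient. For (ii), apply the proposition to the subalgebra $\bb C1$ and the sets $\cl H_j=\{V(y):|y|\le j\}$.
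\end{proof}

\subsection{The reachable set of a transient system}

\begin{proposition}\label{prop:small}
Consider a transient system in $\M$ with integrable drift and atomic control algebra.
\begin{itemize}
\item[(i)] For every unit vector $\xi$ in a normal representation of $\M$, the set $\cl R\xi$ is closed, locally compact, and nowhere dense in $\overline{U(\M)\xi}$.
\item[(ii)] The set $\cl R$ is locally compact and nowhere dense in $U(\M)$.
\item[(iii)] We have $\cl R\cap\cl R^{-1}=K$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:interaction} and \ref{lem:finite_time}(i), the closure $S_T$ of $\bigcup_{t\le T}\cl R_t$ is a compact subset of $\cl R$. Given $\eta\in\overline{U(\M)\xi}$, choose $T$ such that $|\langle u\xi,\eta\rangle|\le1/2$ whenever $u\in\cl R_t$ and $t\ge T$. For these $u$ we have $\|u\xi-\eta\|\ge1$. Therefore
\begin{gather*}
 \overline{\cl R\xi}\cap\{\zeta:\|\zeta-\eta\|<1\}\subseteq S_T\xi ,
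\end{gather*}
which shows that $\cl R\xi$ is closed and locally compact.

To finish (i), it suffices to see that $\eta$ has no compact neighborhood in $\overline{U(\M)\xi}$. As $\M$ is diffuse, it contains self-adjoint unitaries $r_n$ tending weakly to $0$. For small $\theta>0$, the unit vectors $e^{i\theta r_n}\eta$ lie within $\theta$ of $\eta$ and converge weakly to $(\cos\theta)\eta$. They therefore have no norm convergent subsequence. Part (ii) is the case $\xi=1\in L^2(\M)$.

For (iii), suppose that $u_n\in\cl R_{t_n}$ and $v_n\in\cl R_{t_n'}$ converge to $u$ and $u^{-1}$. For each fixed $m$, the propagators $(v_nu_n)^m$ converge to $1$ and have duration at least $mt_n$. With $T$ chosen as above for $\xi=\eta=1$, we get $\limsup_n mt_n\le T$. So $t_n\to0$. By Lemma \ref{lem:interaction} and \eqref{eq:duhamel}, the $\|\cdot\|_1$-distance from $u_n$ to $K$ is at most $t_n\|V_0\|_1$, and hence $u\in K$. The reverse inclusion follows from Lemma \ref{lem:interaction}.
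\end{proof}

\section{The Lie algebra rank condition}\label{sec:larc}

\subsection{Transient systems of full rank}
For a system in $\M$, let $\mathfrak l\subseteq L^0(\M)$ be the complex Lie algebra generated by $V_0,\dots,V_N$.

\begin{lemma}\label{lem:dense}
If every vector in $L^2(\M)$ orthogonal to $\mathfrak l\cap\M$ lies in $L^2(\cl Z)$, then the system satisfies the LARC.
\end{lemma}
\begin{proof}
The closure of $\mathfrak l\cap\M$ in $L^2(\M)$ contains every $x\in\M$ with $E_{\cl Z}(x)=0$. The same is then true of the closure of $\mathfrak l$ in measure. Since $\M$ is of type ${\rm II}_1$, there are projections $p_n$ with $E_{\cl Z}(p_n)=1/n$. For $c\in\cl Z$, the elements $c(1-np_n)$ are annihilated by $E_{\cl Z}$ and converge to $c$ in measure. So $\mathfrak l$ is dense in $L^0(\M)$. The skew-adjoint parts of its elements form the real Lie algebra generated by $iV_0,\dots,iV_N$, which is therefore dense in $\mathfrak u(\M)$.
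\end{proof}

Suppose now that $\M=M_3(\cl N)$, with matrix units $e_{ij}$, and let $x\in\cl N$. Put
\begin{gather}\label{eq:model}
 Z=\begin{pmatrix}0&1&x\\1&0&1\\x^*&1&0\end{pmatrix},\qquad V_1=\begin{pmatrix}0&0&0\\0&1&0\\0&0&3\end{pmatrix}.
\end{gather}

\begin{lemma}\label{lem:model}
Assume that $x$ generates $\cl N$. For every real $\delta\neq0$ and every diagonal $Y\in L^0(\M)_{\sa}$, the system $(Y+\delta Z;V_1)$ satisfies the LARC.
\end{lemma}
\begin{proof}
The map $[V_1,\,\cdot\,]$ annihilates diagonal matrices, and acts on the six off-diagonal positions by the distinct scalars $\pm1,\pm2,\pm3$. Applying polynomials in this map to the drift, we find that $\mathfrak l$ contains $Y$ and each of the six off-diagonal terms of $Z$. It then contains every $e_{ij}$ with $i\ne j$. For distinct $i,j,l$ and $a,b\in\cl N$ we have
\begin{gather*}
 [ae_{ij},be_{jl}]=abe_{il},\qquad[ae_{ij},be_{ji}]=abe_{ii}-bae_{jj}.
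\end{gather*}
By the first identity, the set $\cl A=\{a\in\cl N:ae_{ij}\in\mathfrak l\}$ is the same for all $i\ne j$, and is a unital $*$-algebra. It contains $x$, so it is weakly dense in $\cl N$.

Let $\zeta\in L^2(\M)$ be orthogonal to $\mathfrak l\cap\M$. Then $\zeta$ is diagonal. The second identity with $b=1$ shows that its diagonal entries are equal. With general $b\in\cl A$, it shows that their common value is orthogonal to $[\cl A,\cl A]$, and hence is central. Now apply Lemma \ref{lem:dense}.
\end{proof}

\begin{theorem}\label{thm:failure}
Let $\M$ be of type ${\rm II}_1$ with separable predual, and assume that $\M\cong M_3(\cl N)$ with $\cl N$ singly generated. For every $V\in L^1(\M)_{\sa}$ and $\epsilon>0$, there are a self-adjoint $V_0$ with $\|V_0-V\|<\epsilon$ and a self-adjoint $V_1\in\M$ with spectrum $\{0,1,3\}$ such that:
\begin{itemize}
\item[(i)] the system $(V_0;V_1)$ satisfies the LARC, so that $\cl G=U(\M)$;
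\item[(ii)] the system is transient.
\end{itemize}
In particular, it is not strongly $\M$-controllable, and all conclusions of Proposition \ref{prop:small} hold.
\end{theorem}
\begin{proof}
By the spectral theorem there is a function $V'$ of $V$, taking countably many values, with $\|V'-V\|<\epsilon/3$. Divide each eigenprojection of $V'$ into three equivalent projections. This gives a unital system of $3\times3$ matrix units $e_{ij}$ commuting with $V'$. Any two projections of central trace $1/3$ are equivalent, so $e_{11}\M e_{11}\cong\cl N$. We may thus identify $\M$ with $M_3(\cl N)$ in such a way that $V'$ is diagonal.

Define $Z$ and $V_1$ by \eqref{eq:model}, using a generator $x$ of $\cl N$, and choose $\delta>0$ with $\|\delta Z\|<\epsilon/3$. Apply Theorem \ref{thm:transient}(i) to the system $(V'+\delta Z;V_1)$. It gives a self-adjoint $W$ commuting with $V_1$, with $\|W\|<\epsilon/3$, such that the system with drift $V_0=V'+W+\delta Z$ is transient. Since $V'+W$ is diagonal, Lemma \ref{lem:model} gives (i).
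\end{proof}

\begin{remark}
The hypothesis on $\cl N$ is classical for the hyperfinite ${\rm II}_1$ factor. It also holds when $\M$ is a factor which has a Cartan subalgebra or is a tensor product of two ${\rm II}_1$ factors (see \cite{gp}). The preprint \cite{oai} proves that every von Neumann algebra with separable predual is singly generated. Granting that result, Theorem \ref{thm:failure} applies to every type ${\rm II}_1$ algebra with separable predual. None of our proofs uses it.
\end{remark}

\subsection{A criterion for controllability}
For a finite-dimensional control algebra, one recurrence condition makes up for the missing compactness. The proof uses the standard technique of enlarging the cone of available Hamiltonians (see \cite{jur}).

\begin{theorem}\label{thm:criterion}
Let $\M$ be of type ${\rm II}_1$ with separable predual. Let $V_0,\dots,V_N\in\M_{\sa}$, and assume that the control algebra is finite-dimensional. Then the system is strongly $\M$-controllable if and only if it satisfies the LARC and is recurrent.
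\end{theorem}
\begin{proof}
Suppose that $\cl R=U(\M)$. Then $e^{-iV_0}\in\cl R$, and multiplying by $e^{iV_0}\in\cl R_1$ shows that the system is recurrent. The closure of $\mathfrak l$ in $L^2(\M)$ is invariant under the bounded maps $[V_j,\,\cdot\,]$, and hence under conjugation by $\cl G=U(\M)$. It therefore contains $[a,V_j]$ for all $a\in\M$. A vector orthogonal to it commutes with $V_0,\dots,V_N$, which generate $\M$. So Lemma \ref{lem:dense} gives the LARC.

Conversely, assume the LARC and recurrence. It suffices to prove $\cl R=\cl G$. Let
\begin{gather*}
 \mathfrak w=\{h\in\M_{\sa}:e^{ith}\in\cl R\text{ for all }t\ge0\}.
\end{gather*}
By the Trotter formula and Lemma \ref{lem:interaction}, this is a norm closed convex cone. It is invariant under conjugation by $K$, and contains $V_0,\pm V_1,\dots,\pm V_N$. We must show that $-V_0\in\mathfrak w$. Note that $\conv\cl O\subseteq\mathfrak w$ is a compact subset of the finite-dimensional space spanned by $\cl BV_0\cl B$.

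By recurrence and Lemma \ref{lem:interaction}, there are $b_n\in K$, times $T_n\ge1$, and step functions $h_n:[0,T_n]\to\cl O$ whose propagators $p_n(t)$ satisfy $b_np_n(T_n)\to1$. Passing to a subsequence, we may assume that the restrictions of $h_n$ to $[0,1]$ converge weak$^*$ in $L^\infty$ to some $h:[0,1]\to\conv\cl O$. The Dyson series then converges term by term, so $p_n(t)$ converges in norm to the propagator $p(t)$ of $h$, for $0\le t\le1$. We have $p(t)\in\cl R$, and also
\begin{gather*}
 p(t)^{-1}=\lim_n b_np_n(T_n)p_n(t)^{-1}\in\cl R .
\end{gather*}
So $p(t)$ lies in the closed group $\cl R\cap\cl R^{-1}$. At a Lebesgue point $t\in(0,1)$ of $h$ we have $p(t+\delta)p(t)^{-1}=1+i\delta h(t)+o(\delta)$. Taking powers and letting $\delta\to0$, we conclude that $\pm h(t)\in\mathfrak w$.

Every element of $\conv\cl O$ has the same average over $K$, namely $\overline V=\int_Kb^*V_0b\,db$. Averaging $-h(t)$ therefore gives
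\begin{gather}\label{eq:average}
 -\overline V\in\mathfrak w .
\end{gather}
As $\overline V$ is the barycenter of a measure with support $\cl O$, it lies in the relative interior of $\conv\cl O$. Hence $(1+\delta)\overline V-\delta V_0\in\mathfrak w$ for small $\delta>0$. Adding $-(1+\delta)\overline V$, we obtain $-V_0\in\mathfrak w$.
\end{proof}

\begin{corollary}\label{cor:both}
Let $\M=M_3(\cl N)$ be of type ${\rm II}_1$, where $\cl N$ is generated by $x$. Define $Z$ and $V_1$ by \eqref{eq:model}, and let $\cl Y$ be the Banach space of diagonal elements of $\M_{\sa}$. Every system $(Y+Z;V_1)$ with $Y\in\cl Y$ satisfies the LARC. It is transient for a dense set of $Y$, and strongly $\M$-controllable for a dense $G_\delta$ set of $Y$.
\end{corollary}
\begin{proof}
The first two assertions are Lemma \ref{lem:model} and Theorem \ref{thm:transient}(i). The average of $Y+Z$ over $K=\{e^{itV_1}:t\in\bb R\}$ is $Y$, so $Y\in\mathfrak w$. If $Y$ has finite spectrum, then $t\mapsto e^{itY}$ is almost periodic, and $-Y\in\mathfrak w$ as well. This is \eqref{eq:average}, so the system is strongly $\M$-controllable. Such $Y$ are dense. Finally, for $v\in U(\M)$ the $\|\cdot\|_2$-distance from $v$ to $\cl R$ is an infimum of continuous functions of $Y$, so it vanishes on a $G_\delta$ set. Let $v$ run through a countable dense subset of $U(\M)$.
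\end{proof}

\section{Examples and further discussion}\label{sec:examples}

When $\M$ already contains a suitable semicircular element, the construction of Section \ref{sec:transient} can be bypassed.

\begin{example}[An explicit system]
Let $\cl N=L(\bb F_2)$ be generated by two free standard semicircular elements $x$ and $s$. In the factor $\M=M_3(\cl N)$, consider
\begin{gather*}
 V_0=\begin{pmatrix}s&1&x\\1&s&1\\x&1&s\end{pmatrix},\qquad V_1=\begin{pmatrix}0&0&0\\0&1&0\\0&0&3\end{pmatrix}.
\end{gather*}
The diagonal part of $V_0$ is $M_3(\bb C)$-semicircular over $M_3(W^*(x))$. By Lemma \ref{lem:interaction} and Theorem \ref{thm:decay},
\begin{gather*}
 |\tau(u)|\le CT^{-2/33},\qquad u\in\cl R_T .
\end{gather*}
If the system were recurrent, powers of propagators close to $1$ would violate this bound. So it is not strongly $\M$-controllable.

It nevertheless satisfies the LARC. By the proof of Lemma \ref{lem:model}, it is enough to show that the algebra $\cl A$ defined there is weakly dense in $\cl N$. Let $\cl A_1$ be its weak closure. It contains $x$, and it is invariant under $[s,\,\cdot\,]$ because $\mathfrak l$ contains the diagonal part of $V_0$. Hence $s-E_{\cl A_1}(s)$ commutes with $\cl A_1$. As $W^*(x)$ is maximal abelian in $\cl N$, this element has the form $f(x)$, and $[f(x),[s,x]]=0$. By freeness, the map $a\otimes b\mapsto asb$ is isometric for $\|\cdot\|_2$ on $W^*(x)\otimes W^*(x)$. So $(f(\alpha)-f(\beta))(\alpha-\beta)=0$ for almost all $\alpha,\beta\in[-2,2]$, and $f$ is constant. Thus $s\in\cl A_1$ and $\cl A_1=\cl N$.
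\end{example}

\begin{example}[Controls of bounded amplitude]
Some hypothesis on the control algebra is needed in Theorem \ref{thm:transient}(i). In the setting of Corollary \ref{cor:both}, use both $Z$ and $V_1$ as control terms. By Lemma \ref{lem:model} we have $K=U(\M)$, so the system $(W;Z,V_1)$ is strongly $\M$-controllable for every drift $W$. However, Theorem \ref{thm:transient}(ii) provides a drift of arbitrarily small norm for which every fixed bound on the amplitudes makes the system transient. For that drift, controllability requires amplitudes tending to infinity. On a compact Lie group, by contrast, the rank condition gives controllability with bounded controls \cite{js}.
\end{example}

\begin{remark}
Corollary \ref{cor:both} bears on the use of approximations to the drift, such as the scheme proposed in \cite{gh}. A system can be a norm limit of strongly $\M$-controllable systems with the same control term, all satisfying the LARC, and still be transient. Any transfer of controllability from the approximants to the limit therefore needs further information, for instance bounds on the time they take to reach a given target.
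\end{remark}

Two questions are not settled here. Theorem \ref{thm:failure} perturbs the drift, so it does not determine exactly which drifts $V_0$ have the property that the LARC implies controllability for every choice of control terms. We also do not know the optimal exponent in Theorem \ref{thm:decay}; only the uniformity of the decay is used in Sections \ref{sec:transient} and \ref{sec:larc}.

\begin{thebibliography}{99}

\bibitem{aek1} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, \emph{Stability of the matrix Dyson equation and random matrices with correlations}, Probab. Theory Related Fields 173 (2019), 293--373.

\bibitem{aek2} J. Alt, L. Erd\H{o}s and T. Kr\"uger, \emph{The Dyson equation with linear self-energy: spectral bands, edges and cusps}, Doc. Math. 25 (2020), 1421--1539.

\bibitem{am} H. Ando and Y. Matsuzawa, \emph{Lie group-Lie algebra correspondences of unitary groups in finite von Neumann algebras}, Hokkaido Math. J. 41 (2012), 31--99; arXiv:1005.4850.

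\bibitem{bms} J. M. Ball, J. E. Marsden and M. Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.

\bibitem{biane} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46 (1997), 705--718.

\bibitem{cmsb} T. Chambrion, P. Mason, M. Sigalotti and U. Boscain, \emph{Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 329--349.

\bibitem{gp} L. Ge and S. Popa, \emph{On some decomposition properties for factors of type ${\rm II}_1$}, Duke Math. J. 94 (1998), 79--101.

\bibitem{gh} D. Giannakis and G. Hoefer, \emph{Affiliated operators for classical and quantum control}, arXiv:2605.13774 (2026).

\bibitem{hrs} J. W. Helton, R. Rashidi Far and R. Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not. IMRN (2007), no. 22.

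\bibitem{howland} J. S. Howland, \emph{Stationary scattering theory for time-dependent Hamiltonians}, Math. Ann. 207 (1974), 315--335.

\bibitem{ipp} A. Ioana, J. Peterson and S. Popa, \emph{Amalgamated free products of weakly rigid factors and calculation of their symmetry groups}, Acta Math. 200 (2008), 85--153.

\bibitem{jur} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{js} V. Jurdjevic and H. J. Sussmann, \emph{Control systems on Lie groups}, J. Differential Equations 12 (1972), 313--329.

\bibitem{keyl} M. Keyl, \emph{Quantum control in infinite dimensions and Banach-Lie algebras: Pure point spectrum}, arXiv:1812.09211 (2018).

\bibitem{oai} OpenAI, \emph{Relative generation and the generator problem for finite factors}, preprint, 23 September 2026, \url{github.com/openai/math}.

\bibitem{popa95} S. Popa, \emph{Free-independent sequences in type ${\rm II}_1$ factors and related problems}, Ast\'erisque 232 (1995), 187--202.

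\bibitem{popa14} S. Popa, \emph{Independence properties in subalgebras of ultraproduct ${\rm II}_1$ factors}, J. Funct. Anal. 266 (2014), 5818--5846; arXiv:1308.3982.

\bibitem{shl} D. Shlyakhtenko, \emph{$A$-valued semicircular systems}, J. Funct. Anal. 166 (1999), 1--47.

\bibitem{speicher} R. Speicher, \emph{Combinatorial theory of the free product with amalgamation and operator-valued free probability theory}, Mem. Amer. Math. Soc. 132 (1998), no. 627.

\bibitem{yajima} K. Yajima, \emph{Scattering theory for Schr\"odinger equations with potentials periodic in time}, J. Math. Soc. Japan 29 (1977), 729--743.

\end{thebibliography}

\end{document}
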